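\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Comparing Gaussian and Sub-Gaussian Iterated-Logarithm Bounds with Monotonic Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-time laws of the iterated logarithm keep $S_n/\sqrt{n+k}$ below a growing threshold, with high probability, for every martingale $S$ with $1$-sub-Gaussian increments. Koolen, P\'erez-Ortiz and Lardy obtain such bounds with $k=1$ from an improper mixture. We ask how far bounds of this form can be pushed. Take any non-decreasing threshold, one- or two-sided, that the Gaussian $z$-statistic ever crosses with probability $\delta$. We show that if $\delta$ is below an absolute constant, then $S_n/\sqrt{n+2}$ crosses it with probability at most $\delta$. With $\sqrt{n+1}$ this is false at arbitrarily small levels, as we show by constructing a martingale that avoids overshoot. We identify the critical offset for small levels exactly, and show that a larger absolute offset covers all $\delta\le 2/5$. As an application, the implicit bound of Koolen et al.\ with nominal level $\delta$ has worst-case error probability asymptotic to $\delta/\ln\ln\ln(1/\delta)$ as $\delta\to0$.
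\end{abstract}

\section{Introduction}
Our subject is the finite-time law of the iterated logarithm (LIL). Call an adapted process $(S_n)_{n\ge0}$ with $S_0=0$ a \emph{sub-Gaussian walk} if
\begin{equation}\label{eq:subg}
\ex\bigl[e^{\eta(S_{n+1}-S_n)}\bigm|\mathcal F_n\bigr]\le e^{\eta^2/2}
\qquad\text{for all }\eta\in\mathbb R,\ n\ge0 .
\end{equation}
The basic example is the walk $G$ with independent standard normal steps. We write $\phi$ and $Q$ for the standard normal density and upper tail. Put
\[
I(x)=\int_0^x e^{u^2/2}\operatorname{erf}(u/\sqrt2)\dif u,
\qquad
f(t)=\frac{\ln(1+t)}{\sqrt{2\pi}} .
\]
\citet[Lemma B.2]{KPL} show that $I(S_n/\sqrt{n+1})-f(n)$ is an improper mixture of centred exponential supermartingales. Their extension of the inequality of \citet{Ville} to receding lower bounds (their Corollary 3.1) then gives the following.

\begin{theorem}[Koolen, P\'erez-Ortiz and Lardy]\label{thm:kpl}
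For every sub-Gaussian walk $S$ and non-decreasing $g:[0,\infty)\to(0,\infty]$,
\[
\pr\Bigl\{\exists n: I\Bigl(\frac{S_n}{\sqrt{n+1}}\Bigr)\ge f(n)+g(n)\Bigr\}\le 1-e^{-\Lambda(g)},
\qquad
\Lambda(g):=\int_0^\infty\frac{f'(t)}{f(t)+g(t)}\dif t .
\]
\end{theorem}

We allow infinite thresholds to encode a finite horizon. The underlying Ville-type inequality is attained by a martingale that those authors call the floor hugger. That martingale is not built from a sub-Gaussian walk, so it leaves the sharpness of Theorem~\ref{thm:kpl} open.

\paragraph{Known Limits}
Proper mixture bounds are exact for Brownian motion \citep{RS,Lerche}. This makes them unimprovable over classes of processes that can approximate it \citep{HRMS}. For unit steps, lower bounds match up to constant factors in the width \citep{Bal14,DH}, or as $n\to\infty$ through the Kolmogorov--Erd\H{o}s test. \citet{RS} and \citet{Bal26} match priors to boundaries in the latter sense. In discrete time Ville's inequality has slack due to overshoot. \citet{dlP} account for the slack by an identity, and \citet{FR} reduce it by modifying the test.

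Comparisons with Gaussian variables usually lose a constant factor. For bounded increments the factor is in the probability \citep{Pinelis}. For sub-Gaussian variables in convex order it is in the scale \citep{vH,DP}, and the sharp factor for one step of \eqref{eq:subg} is $\sqrt{\pi/2}$ \citep{Zhang}.

\paragraph{Our Question}
A bound for all sub-Gaussian walks must hold for $G$. A natural benchmark is therefore a threshold calibrated exactly for $G_n/\sqrt n$, by whatever means. Theorem~\ref{thm:kpl} divides by $\sqrt{n+1}$ instead. Is such an offset all that sub-Gaussianity costs? If so, how large must it be?

\paragraph{Overshoot \& Offset}
Here is the heuristic behind our answer. Let $\lambda(x)$ be the rate, per unit of $\ln t$, at which Brownian motion crosses $x\sqrt t$, and put $y=x/\sqrt n$. For $G$, overshoot multiplies this rate by a classical factor $\nu(y)<1$. A sub-Gaussian walk can avoid overshoot, but an offset $k$ multiplies its rate by $e^{-ky^2/2}$. So $G$ crosses more often early on, and its competitor more often later. A non-decreasing threshold gives early times the most weight, and what matters is the integral of the difference.

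\paragraph{Our contributions}
For non-decreasing thresholds at small levels, we prove that an offset of $2$ gives a comparison with no loss in the probability, and that an offset of $1$ does not. The price in width is the factor $\sqrt{1+2/n}$. We find the critical offset exactly. We then determine how much slack Theorem~\ref{thm:kpl} can have when $g(0)$ is large.

\section{Main Result}
Fix the number of sides $\sigma\in\{1,2\}$, and let $|z|_1=z$ and $|z|_2=|z|$. A \emph{threshold} is a non-decreasing sequence $\psi=(\psi_n)_{n\ge1}$ in $(0,\infty]$. For $k\ge0$ put
\[
p_k(S,\psi)=\pr\bigl\{\exists n\ge1:|S_n|_\sigma\ge\psi_n\sqrt{n+k}\bigr\},
\qquad
\Lambda_k(S,\psi)=-\ln\bigl(1-p_k(S,\psi)\bigr).
\]
We use the overshoot function $\nu$ of \citet{Siegmund85} and an integral built from it:
\[
\nu(y)=\frac2{y^2}\exp\Bigl(-2\sum_{j\ge1}\frac{Q(y\sqrt j/2)}{j}\Bigr),
\qquad
\Gamma_k(a)=\int_a^\infty\bigl(\nu(y)-e^{-ky^2/2}\bigr)\frac{\dif y}{y}.
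\]

\begin{theorem}\label{thm:main}
The equation $\Gamma_k(0)=0$ has a unique root $k_*$, and $1<k_*<1.53$. The following hold for both values of $\sigma$.
\begin{enumerate}[(a)]
\item For every $k>k_*$ there is $\delta_k>0$ such that
\begin{equation}\label{eq:main}
p_k(S,\psi)\le p_0(G,\psi)
\end{equation}
for all sub-Gaussian walks $S$ and all thresholds $\psi$ with $p_0(G,\psi)\le\delta_k$. If $k$ exceeds an absolute constant, one may take $\delta_k=2/5$.
\item For every $0\le k<k_*$ and $\delta>0$ there are a threshold $\psi$ with $p_0(G,\psi)\le\delta$ and a sub-Gaussian walk $S$ for which \eqref{eq:main} fails.
\end{enumerate}
\end{theorem}

Numerically $k_*\approx1.1$, though we use only the stated bounds. We prove (b) in Section~\ref{sec:tight}, the first claim of (a) in Section~\ref{sec:upper}, and its second claim in Section~\ref{sec:moderate}. The facts about $\nu$ and $k_*$ are collected in two lemmas, proved in Appendix~\ref{app:nu}. The second is a standard computation in extreme value theory.

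\begin{lemma}\label{lem:nu}
The function $\nu$ is continuous and decreasing, and $(1+y)^{-2}\le\nu(y)\le\min(1,2/y^2)$. For $k>0$ we have $\Gamma_k(0)=\frac12\ln(k/k_*)$, with $1<k_*<1.53$. If $k>k_*$, then $\Gamma_k>0$ on $[0,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:theta}
There are functions $\theta_J\le1$, with $\theta_J(y)\downarrow y^2\nu(y)/2$ as $J\to\infty$, that have the following property. Let $x,n\to\infty$ with $x/\sqrt n\to y\in(0,\infty)$. Let $\xi_0,\dots,\xi_J$ be a Gaussian Markov chain with standard normal marginals and successive correlations $1-(1+o(1))/(2n)$. Then
\[
\pr\Bigl\{|\xi_0|_\sigma\ge x>\max_{1\le j\le J}|\xi_j|_\sigma\Bigr\}=\bigl(\theta_J(y)+o(1)\bigr)\,\sigma Q(x).
\]
\end{lemma}

Throughout we write $Y_n=G_n/\sqrt n$ and
\[
L_z(r)=e^{rz-r^2/2}\quad(\sigma=1),
\qquad
L_z(r)=\cosh(rz)\,e^{-r^2/2}\quad(\sigma=2).
\]
Completing the square shows that, uniformly in $\alpha\in[0,1/4]$,
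\begin{equation}\label{eq:laplace}
\int_1^\infty L_z(r)\,r^{-1-\alpha}\dif r\sim\frac{z^{-1-\alpha}}{\sigma\phi(z)}
\qquad(z\to\infty).
\end{equation}

\subsection{Proof of Tightness (Theorem~\ref{thm:main}(b)) by Exact Landing}\label{sec:tight}
By Ville's inequality, a sub-Gaussian walk reaches the line $j\mapsto\Delta+j\eta/2$ with probability at most $e^{-\eta\Delta}$. We first build a walk that nearly attains this bound. Its steps are made from the extremal two-point laws of \citet{KS}.

\begin{lemma}\label{lem:land}
Let $0<a<b$ and $\eps>0$. For every large enough $D$ there is $K$ such that, for all $\eta\in[a,b]$ and $\Delta\in[D,2D]$, some sub-Gaussian walk $T$ satisfies
\[
\pr\{\exists j\le K:T_j=\Delta+j\eta/2\}\ge(1-\eps)e^{-\eta\Delta}.
\]
\end{lemma}

\begin{proof}
For $v\in[0,1]$ let $\ell=\ell(v)\ge0$ solve $v=(2\ell/\eta)\tanh(\eta\ell/2)$. Let $X_v=\eta v/2+\zeta\ell$, where the sign $\zeta=\pm1$ has probability proportional to $e^{-\zeta\eta\ell/2}$. The map $w\mapsto\ln\cosh(\ell\sqrt w)$ is concave and has slope $v/2$ at $w=\eta^2/4$. Hence for all real $t$,
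\[
\ln\ex e^{tX_v}
=\frac{t\eta v}2+\ln\frac{\cosh((t-\eta/2)\ell)}{\cosh(\eta\ell/2)}
\le\frac{t\eta v}2+\frac v2(t^2-t\eta)=\frac{vt^2}2 .
\]
A \emph{step of type $v$} is an independent sum $X_v+X_{1-v}$. Any predictable choice of types gives a sub-Gaussian walk $T$. Let $\tilde\pr$ exchange the probabilities of the two values of every sign. Then each sign is positive with $\tilde\pr$-probability at least $1/2$, and the likelihood ratio of $\tilde\pr$ to $\pr$ at time $j$ is $e^{\eta(T_j-j\eta/2)}$. So it suffices to bring the \emph{gap} $\Delta+j\eta/2-T_j$ to exactly zero by time $K$ with $\tilde\pr$-probability at least $1-\eps$.

Since $v/\ell$ increases strictly with $\ell$, we have $2\ell(1/2)>\ell(1)$. By compactness there is an integer $q$ with $q(2\ell(1/2)-\ell(1))\ge\ell(1)$ for all $\eta\in[a,b]$. By the intermediate value theorem, whatever the current gap, there is a least $v\in[0,1/2]$ with
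\[
\text{gap}-q\bigl(\ell(v)+\ell(1-v)\bigr)\in\ell(1)\mathbb Z .
\]
An \emph{attempt} consists of $q$ steps of this type, and it succeeds if all $2q$ signs are positive. The walk makes attempts until one succeeds, and takes steps of type $0$ afterwards.

Choose $i$ with $(1-4^{-q})^i\le\eps/2$, and let $D>2iq\max_\eta\ell(1)$. With $\tilde\pr$-probability at least $1-\eps/2$, one of the first $i$ attempts succeeds. The gap then lies in $\ell(1)\mathbb Z\cap(0,3D]$. From there it is a nearest-neighbour walk on $\ell(1)\mathbb Z$ whose drift is negative, uniformly in $\eta$. For large $K$ it hits zero by time $K$ with conditional probability at least $1-\eps/2$.
\end{proof}

Now let $k<k_*$. As $p_k$ is non-increasing in $k$, we may assume $k>0$. Since $\Gamma_k(0)<0$, there are $0<a<b<\infty$ and $\eps\in(0,1)$ with
\begin{equation}\label{eq:ab}
(1-\eps)^2\int_a^b e^{-ky^2/2}\frac{\dif y}y>\int_a^\infty\nu(y)\frac{\dif y}y .
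\end{equation}
Put $N=\lfloor x^2/a^2\rfloor$. Let $\psi_n=x$ for $n\le N$ and $\psi_n=\infty$ for $n>N$. We let $x\to\infty$.

\paragraph{The Gaussian walk}
The following estimate is classical \citep{Woodroofe,Siegmund85}. Splitting on the last exceedance gives
\[
p_0(G,\psi)\le J\sigma Q(x)+\sum_{n\le N}\pr\Bigl\{|Y_n|_\sigma\ge x>\max_{1\le j\le J}|Y_{n+j}|_\sigma\Bigr\}.
\]
Apply Lemma~\ref{lem:theta} at $n=\lceil tx^2\rceil$, use bounded convergence in $t$, and then let $J\to\infty$. As $x^2Q(x)\sim x\phi(x)$, we get
\begin{equation}\label{eq:gaussup}
\limsup_{x\to\infty}\frac{p_0(G,\psi)}{\sigma x\phi(x)}
\le\int_0^{1/a^2}\frac{\nu(t^{-1/2})}{2t}\dif t=\int_a^\infty\nu(y)\frac{\dif y}y .
\end{equation}

\paragraph{The competitor}
Take $D$ large and $K$ as in Lemma~\ref{lem:land}, applied to the interval $[a/2,b]$. Define
\[
\Delta_n=x\sqrt{n+k}-|G_n|_\sigma,\qquad
\tau=\min\{n\ge x^2/b^2:\Delta_n\le2D\},
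\]
and let $B=\{\tau\le N-K,\ \Delta_\tau\ge D\}$. The walk $S$ equals $G$ up to time $\tau$, and off $B$ it does so forever. On $B$ it continues with the steps of the walk in Lemma~\ref{lem:land}, multiplied by the sign of $G_\tau$. The parameters are $\Delta=\Delta_\tau$ and $\eta=x/\sqrt{\tau+k}$, which lies in $[a/2,b]$ for large $x$. The target line is tangent to the concave curve $x\sqrt{n+k}$, so landing on it is a crossing. Thus
\begin{equation}\label{eq:cross}
p_k(S,\psi)\ge(1-\eps)\,\ex\bigl[\one_B\,e^{-\eta\Delta_\tau}\bigr].
\end{equation}

We estimate this by a mixture change of measure, as in \citet{LS}. Let $\pr_y$ give $G$ the drift $y$, with a uniformly random sign if $\sigma=2$. On $B$, the value $z=|G_\tau|_\sigma/\sqrt{\tau+k}$ satisfies $z^2/2=x^2/2-\eta\Delta_\tau+o(1)$ uniformly. By \eqref{eq:laplace},
\begin{equation}\label{eq:tilt}
\int_a^b\pr_y(B)\,e^{-ky^2/2}\frac{\dif y}y
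=\ex\Bigl[\one_B\int_a^bL_z\bigl(y\sqrt{\tau+k}\bigr)\frac{\dif y}y\Bigr]
\le\frac{1+o(1)}{\sigma x\phi(x)}\,\ex\bigl[\one_B\,e^{-\eta\Delta_\tau}\bigr].
\end{equation}

It remains to bound $\pr_y(B)$ for fixed $y\in(a,b)$. By symmetry we may take the drift positive. The strong law of large numbers gives $\tau/x^2\to y^{-2}\in(b^{-2},a^{-2})$, and $G_n>0$ eventually. For $n\ge x^2/(2y^2)$, the process $x\sqrt{n+k}-G_n$ has independent normal increments with variance $1$ and means in $[-b,-a/4]$. Its expected number of visits to any unit interval is therefore at most $C_a=\sum_{j\ge0}\pr\{G_j+ja/4\le1\}<\infty$. So the probability that it ever jumps from above $2D$ to below $D$ is at most $C_a\sum_{i\ge0}Q(D+i-b)$. We choose $D$ so large that this is at most $\eps$. Then $\liminf_x\pr_y(B)\ge1-\eps$.

By Fatou's lemma, \eqref{eq:cross} and \eqref{eq:tilt}, the lower limit of $p_k(S,\psi)/(\sigma x\phi(x))$ is at least the left side of \eqref{eq:ab}. Together with \eqref{eq:gaussup}, which also gives $p_0(G,\psi)\to0$, this proves (b).\qed

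\subsection{Proof of Upper Bound (Theorem~\ref{thm:main}(a)) using a Proper Mixture}\label{sec:upper}
We express both sides of \eqref{eq:main} through one function, the exponent for square-root boundaries of \citet{Breiman} and \citet{Shepp}. For large $x$, let $\lambda(x)$ be the root in $(0,1/8)$ of
\begin{equation}\label{eq:lambda}
\int_0^\infty\bigl(L_x(r)-1\bigr)\,r^{-1-2\lambda}\dif r=0,
\end{equation}
and put $\lambda(\infty)=0$. Lemma~\ref{lem:rate} shows that $\lambda$ is well defined and decreasing, with $\lambda(x)\sim\sigma x\phi(x)/2$. It also shows that $L_x$ increases up to a point $m\in[x-1,x]$ and decreases afterwards.

\begin{proposition}\label{prop:mix}
Let $k,\eps>0$. Let $\psi$ be a threshold with $\psi_n\to\infty$ and with $\psi_1$ large enough in terms of $\eps$. Put
\[
\mu_N=\lambda(\psi_N)-\lambda(\psi_{N+1}),\qquad
a_N=\frac{\psi_1-1}{\sqrt{N+k}},\qquad
U(a)=2\int_a^\infty e^{-ky^2/2}\frac{\dif y}y+\eps e^{-ka^2/2}.
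\]
Then every sub-Gaussian walk satisfies $\Lambda_k(S,\psi)\le\sum_{N\ge1}\mu_NU(a_N)$.
\end{proposition}

\begin{proof}
We may assume that $\psi_1$ and the sum are finite. Then $\sum_N\mu_N\ln N<\infty$. Define
\[
\kappa(\beta)=\Bigl(2\ln\beta+\eps-\frac{\eps}{2\sqrt\beta}\Bigr)\one\{\beta\ge1\},
\qquad
s(\eta)=\exp\Bigl(-\sum_N\mu_N\,\kappa(\eta/a_N)\Bigr).
\]
The function $s$ is right-continuous and falls from $1$ to $0$ on $(0,\infty)$, so $s(\eta)=\Pi((\eta,\infty))$ for a probability measure $\Pi$. Its product form is modelled on the survival probability of the floor hugger of \citet{KPL}. By \eqref{eq:subg},
\[
Z_n=\int L_{S_n/\sqrt{n+k}}\bigl(\eta\sqrt{n+k}\bigr)\,\Pi(\mathrm d\eta)
\]
is a non-negative supermartingale. Let $V>0$ have tail $\pr\{V>y\}=e^{-ky^2/2}$. Then $\ex\,\kappa(V/a)\le U(a)$, and Jensen's inequality gives
\[
1-Z_0=\ex\,s(V)\ge\exp\Bigl(-\sum_N\mu_NU(a_N)\Bigr).
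\]
By Ville's inequality it suffices to show that a crossing at time $n$ forces $Z_n\ge1$.

Put $x=\psi_n$, $\lambda=\lambda(x)=\sum_{N\ge n}\mu_N$, $b_N=a_N\sqrt{n+k}$ and $\tilde\kappa(\beta)=\kappa(\beta)-2\ln\beta$. Let
\[
\Theta(r)=\sum_{N<n}\mu_N\,\kappa(r/b_N)+\sum_{N\ge n}\mu_N\,\tilde\kappa(r/b_N).
\]
Since $L_z$ increases with $|z|_\sigma$, a crossing implies
\[
Z_n-1\ge\int_0^\infty L_x'(r)\,s\Bigl(\frac r{\sqrt{n+k}}\Bigr)\dif r
=c\int_0^\infty L_x'(r)\,r^{-2\lambda}\,e^{\Theta(m)-\Theta(r)}\dif r
\]
for some $c>0$. For $N\ge n$ we have $b_N\le\psi_1-1\le m$, so $\Theta$ is non-decreasing on $[m,\infty)$. There $L_x'\le0$, and we bound the exponential above by $1$. On $(0,m)$ we have $L_x'\ge0$. There we use $e^u\ge1+u$ and drop the non-negative terms with $N<n$. Integrating \eqref{eq:lambda} by parts gives $\int_0^\infty L_x'(r)r^{-2\lambda}\dif r=0$. What is left is
\[
Z_n-1\ge c\sum_{N\ge n}\mu_N\int_0^mL_x'(r)\,r^{-2\lambda}\bigl(\tilde\kappa(m/b_N)-\tilde\kappa(r/b_N)\bigr)\dif r .
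\]
Sum and integral may be exchanged because the bracket is at most $\eps+2\ln(m/r)$ in absolute value. Each integral is non-negative by Lemma~\ref{lem:cutoff}.
\end{proof}

Next we bound the Gaussian crossing probability from below. For $n\ge2$ let $P_n$ be the operator $P_nu(z)=\ex[u(Y_n)\mid Y_{n-1}=z]$ on $L^2(\phi)$. Let $\one_x$ denote the indicator of $A_x=\{z:|z|_\sigma<x\}$, and also multiplication by it. Define the \emph{hazard}
\[
h_n(x)=-\ln\|\one_xP_n\one_x\| .
\]
Let $x_1,x_2,\ldots\in(0,\infty]$ be arbitrary. The probability that $Y_n\in A_{x_n}$ for all $n\le N$ equals $\langle\one_{x_1},P_2\one_{x_2}\cdots P_N\one_{x_N}\rangle$. We have $\|\one_{x_1}\|_{L^2(\phi)}^2=1-\sigma Q(x_1)$ and $\|\one_{x}P_n\one_{x'}\|\le e^{-h_n(x\vee x')}$. Therefore
\begin{equation}\label{eq:product}
-\ln\pr\{\forall n:|Y_n|_\sigma<x_n\}\ge\frac\sigma2Q(x_1)+\sum_{n\ge2}h_n(x_{n-1}\vee x_n).
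\end{equation}
The next lemma is proved in Appendix~\ref{app:hazard}.

\begin{lemma}\label{lem:hazard}
Let $\eps>0$ and $\omega(y)=\max\{(1+y)^{-2},\nu(y)-\eps\}$. For all large enough $x$, simultaneously for all $n\ge2$,
\[
h_n(x)\ge\frac{\lambda(x)}n\,\omega\Bigl(\frac x{\sqrt n}\Bigr).
\]
\end{lemma}

\begin{corollary}\label{cor:high}
For every $k>k_*$ there is $x_k^*$ such that \eqref{eq:main} holds for all sub-Gaussian walks and all thresholds with $\psi_1\ge x_k^*$.
\end{corollary}

Since $p_0(G,\psi)\ge Q(\psi_1)$, this gives the first claim of Theorem~\ref{thm:main}(a), with $\delta_k=Q(x_k^*)$.

\begin{proof}
The function $\omega$ is decreasing, and $\omega\le\nu$. Put $\Omega(a)=2\int_a^\infty\omega(y)\dif y/y$. We first choose $\eps\le1/32$ so that
\begin{equation}\label{eq:margin}
\Omega(e^\eps a)\ge U(a)+\eps\min(1,a^{-2})\qquad\text{for all }a>0 .
\end{equation}
There is $A\ge1$, not depending on $\eps$, such that $U(a)\le1/(32a^2)$ for $a\ge A$. For these $a$, \eqref{eq:margin} follows from $\Omega(ea)\ge(1+ea)^{-2}\ge1/(16a^2)$. For $a\le A$ we use
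\[
\Omega(e^\eps a)-U(a)\ge2\min_{[0,A]}\Gamma_k-3\eps-2\int_0^\infty\bigl(\nu(y)-\omega(y)\bigr)\frac{\dif y}y .
\]
The minimum is positive by Lemma~\ref{lem:nu}. The integral tends to $0$ with $\eps$, by domination with $(\nu(y)-(1+y)^{-2})/y$. This proves \eqref{eq:margin} for small $\eps$.

If $\psi$ is bounded then $p_0(G,\psi)=1$ by the classical LIL. So assume $\psi_n\to\infty$, and let $x=\psi_1$ be large and finite. We combine \eqref{eq:product}, Lemma~\ref{lem:hazard}, the identity $\lambda(\psi_n)=\sum_{N\ge n}\mu_N$ and the monotonicity of $\psi$ to get
\[
\Lambda_0(G,\psi)\ge\frac\sigma2Q(x)+\sum_N\mu_NW_N,
\qquad
W_N=\sum_{n=2}^N\frac1n\,\omega\Bigl(\frac{\psi_N}{\sqrt n}\Bigr).
\]
Indices with $\psi_N=\infty$ have $\mu_N=0$ and are omitted. For $z\ge2$, the bound $\omega(y)\le\min(1,2/y^2)$ gives
\[
\Omega\Bigl(\frac z{\sqrt N}\Bigr)=\int_0^N\omega\Bigl(\frac z{\sqrt t}\Bigr)\frac{\dif t}t
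\le\frac2{z^2}+\sum_{n=2}^N\frac{\omega(z/\sqrt n)}{n-1}
\le\sum_{n=2}^N\frac{\omega(z/\sqrt n)}{n}+\frac{C\ln z}{z^2}
\]
with an absolute constant $C$.

If $N>x$ and $x$ is large, then $(x+1)/\sqrt N\le e^\eps a_N$ and $a_N^{-2}\ge1/x$. Using $\omega\le1$ and then \eqref{eq:margin},
\[
W_N\ge\Omega(e^\eps a_N)-2\ln_+\frac{\psi_N}{x+1}-\frac{C\ln x}{x^2}
\ge U(a_N)-2\ln_+\frac{\psi_N}{x+1}.
\]
If $N\le x$, then $a_N^2\ge x/2$ and $U(a_N)=O(e^{-x/4})$. Since $\sum_{N:\psi_N>z}\mu_N\le\lambda(z)$, we obtain
\[
\Lambda_0(G,\psi)\ge\sum_N\mu_NU(a_N)+\frac\sigma2Q(x)-O\bigl(\lambda(x)e^{-x/4}\bigr)-\int_{x+1}^\infty\frac{2\lambda(z)}z\dif z .
\]
Both subtracted terms depend on $\psi$ only through $x$. Both are $o(Q(x))$, because $\lambda(x)=O(x^2Q(x))$ and the integral is $O(Q(x+1))$. Proposition~\ref{prop:mix} now gives $\Lambda_0(G,\psi)\ge\Lambda_k(S,\psi)$.
\end{proof}

\section{Moderate Levels and a Counterexample}\label{sec:moderate}
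A larger offset removes the need for a small level. The following completes the proof of Theorem~\ref{thm:main}.

\begin{corollary}
If $k$ exceeds an absolute constant, then \eqref{eq:main} holds for all sub-Gaussian walks and all thresholds with $p_0(G,\psi)\le2/5$.
\end{corollary}

\begin{proof}
Let $k\ge2$ and $x=x_2^*$. By Corollary~\ref{cor:high} we may assume $\psi_1<x$. Also $\psi_1\ge1/4$, since $Q(1/4)>2/5$. By the classical LIL there is an absolute $N_0$ with $\pr\{\max_{n\le N_0}Y_n\ge x+1\}>2/5$. Hence $\psi_{N_0}>x+1$, and the threshold $\tilde\psi=\psi\vee(x+1)$ agrees with $\psi$ from time $N_0$ on. Corollary~\ref{cor:high} and the maximal Chernoff bound give
\[
p_k(S,\psi)\le p_2(S,\tilde\psi)+\pr\Bigl\{\max_{n\le N_0}|S_n|\ge\frac{\sqrt k}4\Bigr\}
\le p_0(G,\tilde\psi)+2e^{-k/(32N_0)} .
\]
By Chebyshev's inequality, the event $\{|G_2|\le3,\ \forall n\ge2:|Y_n|_\sigma<\tilde\psi_n\}$ has probability at least $3/5-2/9>1/3$. Given $(G_n)_{n\ge2}$, the variable $G_1$ is normal with mean $G_2/2$ and variance $1/2$. On that event it therefore lies in $[x,x+1)$ with conditional probability at least an absolute $c>0$. When it does, $Y$ crosses $\psi$ but not $\tilde\psi$. So $p_0(G,\psi)\ge p_0(G,\tilde\psi)+c/3$, and it suffices that $2e^{-k/(32N_0)}\le c/3$.
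\end{proof}

Without monotonicity no offset works, at any level.

\begin{example}[Counterexample]
Let $\sigma=1$, $\psi_N=x>0$, and $\psi_n=\infty$ for $n\ne N$. Then $p_0(G,\psi)=Q(x)$. Let $S$ be $G$ stopped on reaching $x\sqrt{N+k}$. For fixed $k$, Donsker's theorem and the reflection principle give $p_k(S,\psi)\to2Q(x)$ as $N\to\infty$.
\end{example}

\section{Slack in the Improper-Mixture LIL}
We return to Theorem~\ref{thm:kpl}. Let $\sigma=2$ and define $\psi_t>0$ for real $t\ge0$ by $I(\psi_t)=f(t)+g(t)$. The theorem says that $\Lambda_1(S,\psi)\le\Lambda(g)$.

\begin{theorem}\label{thm:slack}
There is an absolute constant $C$ for which the following hold. Suprema are over sub-Gaussian walks.
\begin{enumerate}[(a)]
\item For every non-decreasing $g$ with $g(0)\ge C$,
\[
\Lambda_1(G,\psi)\ge\Lambda(g)-\frac{\ln\ln g(0)+C}{\sqrt{2\pi}\,g(0)} .
\]
For each prescribed value $g(0)\ge C$, some non-decreasing $g$ has
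\[
\sup_S\Lambda_1(S,\psi)\le\Lambda(g)-\frac{\ln\ln g(0)-C}{\sqrt{2\pi}\,g(0)} .
\]
\item Let $f+g=(f+e)\ln^2(f+e)/\delta'$ with $\delta'=-\ln(1-\delta)$. This is the choice with nominal level $\delta$ in \citet[Lemma B.3]{KPL}. Then as $\delta\to0$,
\[
p_1(G,\psi)\sim\sup_Sp_1(S,\psi)\sim\frac{\delta}{\ln\ln\ln(1/\delta)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $I(x)\sim e^{x^2/2}/x$. Hence $\psi_0^2\sim2\ln g(0)$, and $I'(x)\le2xI(x)$ for large $x$. Apply \eqref{eq:product} with $x_n=\psi_n\sqrt{1+1/n}$. Put $z=x_{n-1}\vee x_n$ and $y=\psi_n/\sqrt n$. Then $z^2\le\psi_n^2+2y^2$, so $I(z)\le e^{2y^2}I(\psi_n)$ and $z/\sqrt n\le2y$. Lemma~\ref{lem:rate} gives $\lambda(z)\ge1/(\sqrt{2\pi}I(z))$. Since $e^{-2y^2}(1+2y)^{-2}\ge(1-6y)_+$, Lemma~\ref{lem:hazard} yields
\begin{equation}\label{eq:lillow}
\Lambda_1(G,\psi)\ge\sum_{n\ge2}\frac{(1-6\psi_n/\sqrt n)_+}{\sqrt{2\pi}\,n\,I(\psi_n)} .
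\end{equation}

(a) By monotonicity, $\sqrt{2\pi}\,\Lambda(g)\le2/g(0)+\sum_{n\ge2}1/(nI(\psi_n))$. As $I$ is convex with $I(0)=0$, both $1/I(x)$ and $x/I(x)$ decrease on $(0,\infty)$. Therefore
\[
\sum_{n\ge2}\frac{\min(1,6\psi_n/\sqrt n)}{nI(\psi_n)}
\le\frac1{g(0)}\sum_{n\ge2}\frac{\min(1,6\psi_0/\sqrt n)}n
=\frac{\ln\ln g(0)+O(1)}{g(0)} .
\]
With \eqref{eq:lillow} this proves the first claim.

For the second, let $g$ be constant up to $N=\lfloor\psi_0^2\rfloor$ and infinite afterwards. Then
\[
\Lambda(g)=\ln\Bigl(1+\frac{f(N)}{g(0)}\Bigr)=\frac{\ln\ln g(0)+O(1)}{\sqrt{2\pi}\,g(0)} .
\]
Proposition~\ref{prop:mix} with $k=\eps=1$ gives $\Lambda_1(S,\psi)\le\lambda(\psi_1)U(1/2)=O(1/g(0))$.

(b) Put $u=\ln(1/\delta)$, and note that $\int_t^\infty f'/(f+g)=\delta'/\ln(e+f(t))$. We have $\psi_n^2=O(u+\ln n)$, so $\psi_n/\sqrt n\to0$ uniformly over $n\ge u^2$. Keeping only these terms in \eqref{eq:lillow} gives
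\[
\Lambda_1(G,\psi)\ge\frac{(1-o(1))\,\delta'}{\ln(e+f(u^2+1))}\sim\frac\delta{\ln\ln u} .
\]
For the upper bound let $t=\sqrt u$. For small $\delta$ we have $\psi_0^2/2\ge u$. By Chernoff's bound, a crossing at some $n\le t$ has probability at most $2te^{-u(1+1/t)}=2te^{-t}\delta$. By Theorem~\ref{thm:kpl} applied to $g\vee g(t)$, a later crossing has probability at most
\[
\frac{f(t)}{g(t)}+\frac{\delta'}{\ln(e+f(t))}
=O\Bigl(\frac\delta{(\ln\ln u)^2}\Bigr)+\frac{(1+o(1))\,\delta}{\ln\ln u} .
\qedhere
\]
\end{proof}

\section{Discussion}
For monotonic thresholds at levels up to $2/5$, passing from Gaussian to sub-Gaussian data costs a bounded offset in the sample size. We close with some consequences and limitations.

\paragraph{Can another method beat mixtures?}
For these thresholds at small levels, only by the offset. Suppose the boundary $\psi_n\sqrt n$ has level $\delta\le\delta_2$, even just for Gaussian data. Then the explicit prior of Proposition~\ref{prop:mix} certifies $\psi_n\sqrt{n+2}$ at the same level, through the classic Ville inequality.

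\paragraph{Where does the improper mixture lose?}
At the start. The integral $\Lambda(g)$ charges for the first $\ln g(0)$ or so observations, although their total risk is only of order $1/g(0)$. Theorem~\ref{thm:slack}(a) shows that no loss can exceed this one by more than $O(1/g(0))$. In that sense the Gaussian walk itself is nearly a floor hugger.

\paragraph{One-sided bounds}
\citet{KPL} point out that the one-sided version of their mixture has no deterministic floor. In our argument an improper mixture appears only in the scalar equation \eqref{eq:lambda}, so no floor is needed. The critical offset is the same for one and two sides.

\paragraph{What is left open?}
We have not computed $\delta_2$ or the absolute constant of Section~\ref{sec:moderate}. In particular we do not claim that the offset $2$ is valid at $\delta=0.05$. The case $k=k_*$ is undecided. Finally, the walk of Section~\ref{sec:tight} has dependent steps, and the critical offset for independent steps may be smaller.

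\appendix

\section{Proofs of Lemmas~\ref{lem:nu} and~\ref{lem:theta}}\label{app:nu}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
For $z\ge0$ we have $Q(z)=\frac1\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2\alpha)}\dif\alpha$ \citep{Craig}. We also use the classical integral
\[
\frac2\pi\int_0^{\pi/2}\ln(w+\sin^2\alpha)\dif\alpha=2\ln\frac{\sqrt w+\sqrt{1+w}}2\qquad(w\ge0).
\]
Summing the series in $\nu$, and using this integral at $w=0$, gives
\[
\ln\nu(y)=\frac2\pi\int_0^{\pi/2}F\Bigl(\frac{y^2}{8\sin^2\alpha}\Bigr)\dif\alpha,
\qquad
F(w)=\ln\frac{1-e^{-w}}w=\ln\int_0^1e^{-wt}\dif t .
\]
The function $F$ is convex and decreasing, with $-\ln(1+w)\le F(w)\le0$. So $\nu$ is continuous, decreasing and at most $1$, and
\begin{equation}\label{eq:nulow}
\nu(y)\ge\Bigl(y/\sqrt8+\sqrt{1+y^2/8}\Bigr)^{-2}\ge(1+y)^{-2} .
\end{equation}
The bound $\nu(y)\le2/y^2$ is immediate from the definition.

These bounds show that $c=\lim_{a\downarrow0}\bigl(\ln a+\int_a^\infty\nu(y)\dif y/y\bigr)$ is finite. With Euler's constant $\gamma$ we have $\int_z^\infty e^{-t}\dif t/t=-\ln z-\gamma+o(1)$ as $z\downarrow0$. Hence
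\[
\Gamma_k(0)=\tfrac12\ln(k/k_*),\qquad\text{where}\qquad\ln k_*=\ln2-\gamma-2c .
\]
The function $\ln\nu(y)+ky^2/2$ is convex in $y^2$, vanishes at $0$ and tends to infinity. So it is non-positive on an initial interval and positive afterwards. Thus $\Gamma_k$ is first non-decreasing and then decreases strictly to $0$. It is therefore positive everywhere if $\Gamma_k(0)>0$.

It remains to bound $c$. Integrating the middle term of \eqref{eq:nulow} with $y=\sqrt8\sinh t$ gives $c\ge(\ln2-1)/2$. Hence $k_*\le e^{1-\gamma}<1.53$.

For the other direction let $\chi(t)=\phi(y\sqrt t/2)/\sqrt t$. This function is convex and has integral $2/y$ over $(0,\infty)$. With $p=\pi^{-1/2}$, the midpoint inequality and $e^{-w}\ge1-w$ give
\[
(\ln\nu)'(y)=\sum_{j\ge1}\chi(j)-\frac2y\le-\int_0^{1/2}\chi(t)\dif t\le-p\Bigl(1-\frac{y^2}{48}\Bigr).
\]
So on $(0,4]$ we have $\nu(y)\le e^{-py+py^3/144}\le e^{-py}(1+1.14\,py^3/144)$. Using $\nu(y)\le2/y^2$ beyond $4$,
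\[
c\le(-\gamma-\ln p)-\int_{4p}^\infty e^{-t}\frac{\dif t}t+\frac{1.14\,p}{144}\int_0^4y^2e^{-py}\dif y+\frac1{16} .
\]
The first term is below $-0.004$. The first integral is at least $e^{-4p}/(1+4p)>0.032$. The second integral equals $2p^{-3}\bigl(1-e^{-4p}(1+4p+8p^2)\bigr)<4.38$, so the third term is below $0.020$. Altogether $c<0.05$. Since $\ln2-\gamma>0.11$, we conclude that $k_*>1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
Let $R_j=yG_j-jy^2/2$, and let $\mathcal E$ be an independent standard exponential variable. Given $\xi_0\ge x$, the excess $x(\xi_0-x)$ converges in law to $\mathcal E$. The autoregression defining the chain then shows that $(x(\xi_j-x))_{j\le J}$ converges in law to $(\mathcal E+R_j)_{j\le J}$. When $\sigma=2$, the case $\xi_0\le-x$ is symmetric. So the claimed asymptotics hold with
\[
\theta_J(y)=\pr\Bigl\{\mathcal E+\max_{1\le j\le J}R_j<0\Bigr\}=\ex\Bigl(1-\max_{1\le j\le J}e^{R_j}\Bigr)_+ ,
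\]
which is non-increasing in $J$.

Put $c_J=\ex\max_{0\le j\le J}e^{R_j}$. Since $\ex e^{R_1}=1$, we have $\ex\max_{1\le j\le J}e^{R_j}=c_{J-1}$, and hence $\theta_J(y)=c_J-c_{J-1}$. Also $\ex e^{R_j\vee0}=2-2Q(y\sqrt j/2)$. For $0<z<1$, the identity of \citet{Spitzer} gives the first equality in
\[
\sum_{J\ge0}c_Jz^J=\exp\Bigl(\sum_{j\ge1}\frac{z^j}j\,\ex e^{R_j\vee0}\Bigr)
=(1-z)^{-2}\exp\Bigl(-2\sum_{j\ge1}\frac{z^j}jQ(y\sqrt j/2)\Bigr).
\]
Multiply by $(1-z)^2$ and let $z\uparrow1$. Abel's theorem gives $\lim_J\theta_J(y)=y^2\nu(y)/2$.
\end{proof}

\section{The Exponent and the Prior}

\begin{lemma}\label{lem:rate}
The following hold for large $x$.
\begin{enumerate}[(i)]
\item The function $L_x$ increases on $(0,m)$ and decreases on $(m,\infty)$, for some $m\in[x-1,x]$.
\item Equation \eqref{eq:lambda} has a unique root $\lambda(x)\in(0,1/8)$. It decreases in $x$, and $\lambda(x)\sim\sigma x\phi(x)/2$.
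\item If $u,u'\in L^2(\phi)$ and $u$ vanishes at the finite endpoints of $A_x$, then $\int_{A_x}u'^2\phi\ge2\lambda(x)\int_{A_x}u^2\phi$.
\item If $\sigma=2$, then $\lambda(x)\ge1/(\sqrt{2\pi}\,I(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\sigma=1$ take $m=x$. For $\sigma=2$, the function $(\ln L_x)'(r)=x\tanh(rx)-r$ is concave. It is zero at $0$, positive at $x-1$ and negative at $x$.

(ii) By (i), $L_x-1$ changes sign once, from positive to negative, at some $r_0$. Hence $\int_0^\infty(L_x(r)-1)(r/r_0)^{-2\lambda}\dif r/r$ increases strictly with $\lambda$. This gives uniqueness. It also gives monotonicity, because $L_x$ increases with $x$. By \eqref{eq:laplace}, the left side of \eqref{eq:lambda} equals
\[
(1+o(1))\frac{x^{-1-2\lambda}}{\sigma\phi(x)}-\frac1{2\lambda},
\]
uniformly in $\lambda\in(0,1/8]$. So a root exists and is $O(x^2\phi(x))$. Then $x^{2\lambda(x)}\to1$, and the asymptotics follow.

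(iii) With $\lambda=\lambda(x)$, let $w(z)=\int_0^\infty(1-L_z(r))r^{-1-2\lambda}\dif r$. This is positive on $A_x$ and zero at its finite endpoints. From $(\partial_z^2-z\partial_z)L_z(r)=-rL_z'(r)$ and an integration by parts, $w''-zw'=-2\lambda w$. For smooth $u$ with compact support in $A_x$ it follows that
\[
\int(u'^2-2\lambda u^2)\,\phi=\int w^2\bigl((u/w)'\bigr)^2\phi\ge0 .
\]
The general case follows by approximation.

(iv) The function $v(z)=\sqrt{2\pi}(I(x)-I(z))$ vanishes at $\pm x$ and solves $v''-zv'=-2$. Green's identity gives $\int_{A_x}w\phi=\lambda\int_{A_x}vw\phi\le\lambda\sqrt{2\pi}I(x)\int_{A_x}w\phi$.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $\eps>0$, and let $\tilde\kappa$ be as in the proof of Proposition~\ref{prop:mix}. For all large enough $x$, with $\lambda=\lambda(x)$, and for all $b\in(0,m]$,
\[
\int_0^mL_x'(r)\,r^{-2\lambda}\bigl(\tilde\kappa(m/b)-\tilde\kappa(r/b)\bigr)\dif r\ge0 .
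\]
\end{lemma}

\begin{proof}
Let $H(r)=\int_0^rL_x'(t)t^{-2\lambda}\dif t$, which increases on $[0,m]$. By Fubini's theorem the claim is equivalent to
\begin{equation}\label{eq:H}
2\int_0^bH(r)\frac{\dif r}r\le\frac\eps2H(b)+\frac\eps4\sqrt b\int_b^mH(r)\,r^{-3/2}\dif r .
\end{equation}
On $(0,m]$ we have $0\le L_x'\le xL_x$ and $\frac12e^{rx-r^2/2}\le L_x(r)\le e^{rx-r^2/2}$. Since $\lambda<1/8$,
\begin{equation}\label{eq:Hup}
\int_0^bH(r)\frac{\dif r}r\le\frac{xL_x(b)\,b^{1-2\lambda}}{(1-2\lambda)^2}\le2x^2\sqrt b\,L_x(b)\qquad(0<b\le m).
\end{equation}
Moreover $H(r)\ge x^{-2\lambda}(L_x(r)-1)\ge L_x(r)/2$ for $r\in[x/2,m]$ and large $x$.

Suppose $b\le x/2$. The left side of \eqref{eq:H} is at most $4x^2\sqrt b\,e^{3x^2/8}$. The range $r\in[x-2,x-1]$ contributes at least $\frac\eps{16}\sqrt b\,x^{-3/2}e^{x^2/2-2}$ to the right side, which is more for large $x$.

Suppose $b>x/2$, and put $c=e^{-\eps/8}$. The range $[cb,b]$ contributes at most $\frac\eps4H(b)$ to the left side. By \eqref{eq:Hup}, the range $(0,cb)$ contributes at most
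\[
4x^3L_x(cb)\le8x^3e^{-(1-c)^2x^2/4}L_x(b),
\]
which is also at most $\frac\eps4H(b)$ for large $x$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hazard}}\label{app:hazard}
Write $\lambda=\lambda(x)$, $\rho=\sqrt{1-1/n}$ and $T=\one_xP_n\one_x$. The operator $P_n$ has eigenvalue $\rho^j$ on the $j$th Hermite polynomial. We treat the two terms in the definition of $\omega$ separately.

\subsection{The bound with $(1+y)^{-2}$}
The quadratic form $\mathcal B(u)=\int(u^2+u'^2/(2n))\phi$ is diagonal in the Hermite basis, with eigenvalues $1+j/(2n)\le\rho^{-j}$. Let $B$ be its operator. Then $P_n\le B^{-1}$, and so
\[
\|T\|\le\|\one_xB^{-1/2}\|^2=\sup_u\frac{\|\one_xu\|^2}{\mathcal B(u)} .
\]
If $\sigma=2$ we may restrict to even $u$. Indeed, even and odd parts are orthogonal for both forms, and an odd $u$ may be replaced by $|u|$. Split $\mathcal B(u)=\|\one_xu\|^2+\mathcal B_1+\mathcal B_2$, where
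\[
\mathcal B_1=\frac1{2n}\int_{A_x}u'^2\phi,
\qquad
\mathcal B_2=\sigma\int_x^\infty\Bigl(u^2+\frac{u'^2}{2n}\Bigr)\phi .
\]
Lemma~\ref{lem:rate}(iii), applied to $u-u(x)$, gives $\|\one_xu\|\le|u(x)|+\sqrt{n\mathcal B_1/\lambda}$. Since $Q\le\phi/x$ on $[x,\infty)$,
\[
u(x)^2Q(x)=\int_x^\infty\bigl(u^2\phi-2uu'Q\bigr)\le\Bigl(1+\frac{\sqrt{2n}}x\Bigr)\frac{\mathcal B_2}\sigma .
\]
By the Cauchy--Schwarz inequality,
\[
\|\one_xu\|^2\le R\,(\mathcal B_1+\mathcal B_2),
\qquad
R=\frac n\lambda+\frac{1+\sqrt{2n}/x}{\sigma Q(x)} .
\]
Hence $\|T\|\le R/(R+1)$ and $h_n(x)\ge1/(R+1)$. As $\lambda/(\sigma Q(x))\sim x^2/2$, we have $\lambda(R+1)\le(\sqrt n+x)^2$ for large $x$ and all $n$. Thus $h_n(x)\ge(\lambda/n)(1+x/\sqrt n)^{-2}$.

\subsection{The bound with $\nu(y)-\eps$}
The inequality $\nu(y)-\eps>(1+y)^{-2}$ can hold only on a compact subset of $(0,\infty)$, and $\nu$ is continuous. It therefore suffices to show that
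\begin{equation}\label{eq:goal}
\liminf\frac{n\,h_n(x)}{\lambda(x)}\ge\nu(y)
\qquad\text{whenever }x\to\infty\text{ and }x/\sqrt n\to y\in(0,\infty).
\end{equation}
We use the spectral expansion of survival probabilities for reversible chains, as in \citet{AB}. Let $(\xi_j)$ be the stationary Gaussian chain with kernel $P_n$, and put
\[
e_K=\pr\{\xi_0\notin A_x,\ \xi_1,\dots,\xi_K\in A_x\}=\bigl\langle\one_x,(T^{K-1}-T^K)\one_x\bigr\rangle .
\]
The operator $T$ is compact and positive semi-definite. Its second eigenvalue is at most $\rho$, by the min-max principle. Take $K=1+\lceil2nx^2\rceil=O(x^4)$. Then
\begin{equation}\label{eq:eK}
e_K\le1-\|T\|+\rho^{K-1}\le h_n(x)+e^{-x^2} .
\end{equation}
Considering $\pm\xi_0\pm\xi_j$, and using that $Q/\phi$ decreases, we find
\[
\pr\{\xi_0\notin A_x,\ \xi_j\notin A_x\}\le\sigma^2Q\Bigl(x\sqrt{\frac2{1+\rho^j}}\Bigr)\le\sigma^2Q(x)\,e^{-x^2(1-\rho^j)/4} .
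\]
Here $1-\rho^j\ge\frac14\min(j/n,1)$. For fixed $J$, a union bound over $J<j\le K$ and Lemma~\ref{lem:theta} give
\[
\frac{e_K}{\sigma Q(x)}\ge\theta_J(y)-o(1)-2\sum_{j>J}e^{-jx^2/(16n)}-2Ke^{-x^2/16} .
\]
Let $x\to\infty$ and then $J\to\infty$. With \eqref{eq:eK} this shows $\liminf h_n(x)/(\sigma Q(x))\ge y^2\nu(y)/2$. Since $\sigma Q(x)\,y^2/2\sim\lambda(x)/n$, we obtain \eqref{eq:goal}.\qed

\end{document}
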